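\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\emb}{\varphi_{\mathrm{emb}}}
\newcommand{\inter}{\varphi_{\mathrm{int}}}

\title{MVNNs on Reachable Laws: Sharp Approximation Rates for
McKean--Vlasov Dynamics without a Low-Dimensional Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure-valued neural network (MVNN) represents a mean-field interaction through finitely many learned moments of the population. For a Wasserstein-Lipschitz target on a $d$-dimensional cube, Lyu, Yu and Schaeffer reach accuracy $\eps$ with $O(\eps^{-d})$ moments and size $\exp(O(\eps^{-d}\log\eps^{-1}))$. They obtain polynomial size by assuming finite-dimensional measure dependence. We show that diffusion can replace this assumption. For every Lipschitz drift, $O(\log^{d/2}\eps^{-1})$ moments and size $\exp(O(\log^{1+d/2}\eps^{-1}))$ suffice on all laws that the reflected dynamics can occupy after a fixed positive time. After time $\log\eps^{-1}$, boundedly many moments and polynomial size suffice. Both statements are cases of one formula, valid for all times, for which we prove matching lower bounds. We also show that the optimal size of a uniformly Lipschitz MVNN reproducing the evolution from every initial law, starting at time zero, is $\exp(\Theta(\eps^{-d/3}))$. The main tool is an almost linear bound on the total variation between two solutions by their Wasserstein distance at the same time.
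\end{abstract}

\section{Introduction}
In a large population of interacting agents, the velocity of one agent depends on its own state and on the distribution of the others. A learned model must compress this distribution into finitely many numbers, and its cost depends on how many are needed. The measure-valued neural network (MVNN) of Lyu, Yu and Schaeffer~\cite{LYS}, related to the architectures in~\cite{PW,Zaheer}, averages an embedding network over the population and passes the result to an interaction network.

Two quantitative guarantees are proved in~\cite{LYS}. For a $W_1$-Lipschitz target on a cube in $\R^d$, \cite[Theorem~2.4]{LYS} attains accuracy $\eps$ with $O(\eps^{-d})$ partition-of-unity features and size $\exp(O(\eps^{-d}\log\eps^{-1}))$. The size becomes polynomial in \cite[Theorem~2.7]{LYS}, under the hypothesis \cite[Assumption~1]{LYS} that finitely many order parameters determine the admissible measures.

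Other approximation results do not close the gap between these two regimes. Very deep networks~\cite{Yarotsky} lower the polynomial exponent once a finite-dimensional representation is given. Optimal rates on sets of small Minkowski dimension~\cite{NL} take that dimension as a hypothesis, and the Deep Sets rates of~\cite{Siegel} concern a fixed number of points. Universality of Deep Sets with prescribed Lipschitz regularity is shown in~\cite{HGK}. On the full space of measures an exponential cost is to be expected, because covering numbers grow exponentially~\cite{Kloeckner} and control the cost of Lipschitz functionals~\cite{Lanthaler}. Fourier truncation gives finite-dimensional reductions in mean-field control under regularity assumptions on the data~\cite{DM}.

Our starting point is that the drift of a McKean--Vlasov equation
\[
\dd X_t=b(X_t,\mu_t)\,\dd t+\sigma\,\dd B_t,\qquad \mu_t=\mathrm{Law}(X_t),
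\]
is evaluated only at laws that the equation produces. We determine the cost of approximation on these laws when $\sigma>0$, for an arbitrary initial law and a drift that is merely Lipschitz.

The proofs borrow from the theory of dissipative equations. The closest antecedent of our entropy bound is the work of Koch, R\"uland and Salo~\cite{KRS}, who iterate a small gain of regularity to prove strong compression for linear parabolic equations with rough coefficients. Iterated covering of a nonlinear flow comes from exponential attractors~\cite{EMZ}, and random projection of attractors from~\cite{Mane,HK}. We also use the Dirichlet quotient, the standard tool for backward uniqueness~\cite{BT} and for the squeezing property in Hilbert space~\cite{EFNT}. The main new analytic step transfers such a Hilbert space estimate to the Wasserstein distance without loss.

The paper makes four contributions.
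\begin{itemize}
\item We bound the total variation between two solutions by their $W_1$ distance at the same time, up to the square root of a logarithm (Proposition~\ref{prop:tv}).
\item We prove an approximation theorem for every time $t\ge0$ (Theorem~\ref{thm:upper}). It improves the size bound of \cite[Theorem~2.4]{LYS} at $t=0$, makes it quasi-polynomial for each $t>0$, and gives polynomial size for $t\ge\log\eps^{-1}$ without \cite[Assumption~1]{LYS}.
\item We show that the number of features and the logarithm of the size are optimal up to constants, uniformly in $t$ and $\eps$ (Theorem~\ref{thm:lower}).
\item For the simulation of whole trajectories from arbitrary initial laws, we lower the exponent $d$ to $d/3$ and prove that this is sharp for the size (Theorem~\ref{thm:flow}).
\end{itemize}

\section{Approximating McKean--Vlasov Drifts on Reachable Laws}
Let $\Omega=[0,1]^d$ and let $\cP$ be the set of probability measures on $\Omega$, with the distance $W_1$. A map $f$ on $\Omega\times\cP$ is called $L$-Lipschitz if
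\[
|f(x,\mu)-f(y,\nu)|\le L\bigl(|x-y|+W_1(\mu,\nu)\bigr).
\]
This is the hypothesis of \cite[Theorem~2.4]{LYS}. A scalar function given only on $\Omega\times U$, $U\subset\cP$, extends to $\Omega\times\cP$ with the same constant~\cite{McShane}. Fix $L>0$, and let $\cB_L$ be the class of $L$-Lipschitz drifts $b:\Omega\times\cP\to\R^d$ with $|b|\le L$.

Both quantitative theorems of~\cite{LYS} concern measures on a cube. We keep the particle in the cube by normal reflection:
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t,\mu_t)\,\dd t+\sqrt2\,\dd B_t+\dd\Gamma_t,\qquad \mu_t=\mathrm{Law}(X_t),
\end{equation}
where $\Gamma$ is the reflection term. Any other $\sigma>0$ reduces to $\sqrt2$ by a time change, which multiplies $b$ by $2/\sigma^2$. Reflection acts on each coordinate through the Skorokhod map of $[0,1]$, which is Lipschitz in the uniform norm~\cite{KLRS}. The usual fixed-point argument~\cite{Sznitman} therefore gives a unique strong solution. We write $\mu_t=\Phi_t\mu_0$ and define the \emph{reachable laws}
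\[
U_t:=\{\Phi_t\mu_0:\mu_0\in\cP\}.
\]
Then $U_0=\cP$, and the semigroup property gives $U_s\subset U_t$ for $s\ge t$. Thus $U_t$ contains every law of every solution from time $t$ onward.

Throughout, $0<\eps\le1/2$, and $C,c,\eps_0$ are positive constants depending only on $d$ and $L$. Our bounds are expressed through
\begin{equation}\label{eq:scales}
\tau:=\max\{t,\eps^2\},\qquad
\Lambda:=\log\Bigl(2+\frac{\min\{1,\sqrt\tau\}}{\eps}\Bigr),\qquad
r:=\Bigl(1+\frac\Lambda\tau\Bigr)^{d/2}.
\end{equation}
Multiplying $\eps$ by a constant changes $\Lambda$ and $r$ by bounded factors. Also,
\begin{equation}\label{eq:logs}
1\le\Lambda\le2\log\eps^{-1}\le C\Lambda r,
\end{equation}
since $\Lambda\ge\frac12\log\eps^{-1}$ when $\tau\ge\eps$, and $r\ge\eps^{-1/2}$ otherwise.

\subsection{Geometry of the Reachable Laws}
We write $\|\cdot\|_1$ for the total variation norm, which is the $L^1$ norm for densities.

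\begin{proposition}[Total Variation and Wasserstein Distance at Equal Times]\label{prop:tv}
Let $b\in\cB_L$ and $0<t\le1$. If $\mu,\nu\in U_t$ and $D:=W_1(\mu,\nu)>0$, then
\[
\|\mu-\nu\|_1\le C\,\frac{D}{\sqrt t}\,\log^{1/2}\Bigl(2+\frac{\sqrt t}{D}\Bigr).
\]
\end{proposition}
Appendix~\ref{app:tv} contains the proof.

The standard smoothing estimate involves the distance between the \emph{initial} laws, which can be far larger than $D$. Interpolation inequalities such as those in~\cite{CW} do involve $D$, but with a power smaller than one that depends on the smoothness of the densities. That smoothness is limited here. For example, if $b=\nabla V$ with $V\in C^{1,1}$, then every $U_t$ contains the density proportional to $e^V$. Proposition~\ref{prop:tv} uses instead that both laws solve the same equation.

\begin{proposition}[Metric Entropy of the Reachable Laws]\label{prop:entropy}
For $b\in\cB_L$ and $t\ge0$, the set $U_t$ is a union of at most $\exp(C\Lambda r)$ sets of $W_1$-diameter at most $\eps$.
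\end{proposition}
This is proved in Appendix~\ref{app:entropy}.

\subsection{Rates for Measure-Valued Neural Networks}
Following~\cite{LYS}, an MVNN with $k\ge1$ features is a map
\[
f_\theta(x,\mu)=\inter\bigl(x,\langle\emb,\mu\rangle\bigr),\qquad \langle\emb,\mu\rangle=\int\emb\,\dd\mu\in\R^k,
\]
where $\emb$ and $\inter$ are feedforward ReLU networks. Its \emph{size} $\cS$ is the least integer such that the two networks have at most $\cS$ units in total, inputs and outputs included, and all weights and biases are at most $2^{\cS}$ in absolute value. Counting parameters in place of units would change $\log\cS$ by a bounded factor.

\begin{theorem}[Approximation Rate of MVNN on Reachable Laws]\label{thm:upper}
Let $b\in\cB_L$ and $t\ge0$, and let $f:\Omega\times\cP\to[-1,1]$ be $1$-Lipschitz. There is an MVNN of depth at most $C\Lambda r$ such that
\[
\sup_{x\in\Omega,\ \mu\in U_t}|f(x,\mu)-f_\theta(x,\mu)|\le\eps,
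\qquad k\le Cr,\qquad \log\cS\le C\Lambda r .
\]
If $t\le1$, one can require in addition that $f_\theta$ is $2\sqrt d$-Lipschitz on all of $\Omega\times\cP$, and that $\emb$ is a piecewise linear partition of unity on a uniform grid depending only on $d,L,t,\eps$.
\end{theorem}
The construction is given in Appendix~\ref{app:upper}. Applied to the components of $b/L$, it approximates the drift itself.

\begin{theorem}[Optimality of the Rate]\label{thm:lower}
Let $\eps\le\eps_0$ and $t\ge0$. In each case below there is a $1$-Lipschitz $f:\Omega\times\cP\to[-1,1]$ such that every MVNN with error at most $\eps$ on $\Omega\times U_t$ satisfies the stated bound.
\begin{enumerate}
\item[(i)] If $t\le1$ and $b\in\cB_L$ is arbitrary, or if $t>1$ and $b=0$, then $\log\cS\ge c\Lambda r$.
\item[(ii)] If $b=0$, then $k\ge cr$.
\end{enumerate}
\end{theorem}
Both bounds are proved in Appendix~\ref{app:lower}.

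In the worst case over $b$ and $f$, the optimal orders are therefore $k\asymp r$ and $\log\cS\asymp\Lambda r$. For $t\le1$ the order of $\log\cS$ is the same for every drift. The table shows three regimes.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Measures & Features $k$ & $\log\cS$\\
\midrule
\cite[Theorem~2.4]{LYS} & any $U\subset\cP$ & $O(\eps^{-d})$ & $O(\eps^{-d}\log\eps^{-1})$\\
\cite[Theorem~2.7]{LYS} & assumed finite-dimensional & $O(1)$ & $O(\log\eps^{-1})$\\
\midrule
This paper & $U_0=\cP$ & $\Theta(\eps^{-d})$ & $\Theta(\eps^{-d})$\\
 & $U_t$, $t>0$ fixed & $\Theta(\log^{d/2}\eps^{-1})$ & $\Theta(\log^{1+d/2}\eps^{-1})$\\
 & $U_t$, $t\ge\log\eps^{-1}$ & $\Theta(1)$ & $\Theta(\log\eps^{-1})$\\
\bottomrule
\end{tabular}
\end{center}
The endpoint $t=0$ rests on a classical multiscale entropy count. The substance of the theorems lies at positive times.

\begin{remark}
The polynomial regime is not an instance of \cite[Assumption~1]{LYS}. Already for $b=0$, each $U_t$ is an infinite-dimensional convex set, so no finite family of moments separates its points. Theorem~\ref{thm:upper} supplies \emph{approximate} order parameters. For fixed $t\in(0,1]$ they are the local densities on a grid of mesh of order $(t/\log\eps^{-1})^{1/2}$, whereas \cite[Theorem~2.4]{LYS} uses mesh of order $\eps$.
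\end{remark}

\begin{remark}
Empirical measures do not belong to $U_t$ for $t>0$. For $t\le1$, however, the Lipschitz bound gives
$|f-f_\theta|(x,\mu)\le\eps+(1+2\sqrt d)\dist(\mu,U_t)$ for every $\mu\in\cP$. On particle data the only additional error is thus a fixed multiple of the $W_1$ sampling error.
\end{remark}

\section{Extension to Trajectories from Arbitrary Initial Laws}
A simulation starts at time zero, when every measure is admissible. Combining \cite[Theorem~2.4]{LYS} with Gronwall's lemma gives trajectory error $\eps$ with $O(\eps^{-d})$ features and $\log\cS=O(\eps^{-d}\log\eps^{-1})$. This can be improved, because features of mesh $\delta$ incur an error of order $\delta$ only during an initial layer of length $\delta^2$.

For an MVNN drift $b_\theta$, let $X^\theta$ solve \eqref{eq:sde} with $b_\theta$ in place of $b$, with the same $X_0$ and the same Brownian motion. Let $\mu^\theta_t$ be its law.

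\begin{theorem}[Sharp Complexity of Simulating the Dynamics]\label{thm:flow}
Fix $T>0$, and let the constants depend also on $T$.
\begin{enumerate}
\item[(i)] For every $b\in\cB_L$ there is a $2dL$-Lipschitz MVNN drift $b_\theta$ with
\[
\sup_{\mu_0\in\cP}\ \mathbb E\sup_{t\le T}|X_t-X_t^\theta|\le\eps,\qquad k\le C\eps^{-d/3},\qquad\log\cS\le C\eps^{-d/3}.
\]
\item[(ii)] For $\eps\le\eps_0$ there is $b\in\cB_L$ such that every MVNN drift with $\sup_{\mu_0\in\cP}\sup_{t\le T}W_1(\mu_t,\mu_t^\theta)\le\eps$ satisfies
\[
\log\bigl(\cS+\Lip(b_\theta)\bigr)\ge c\,\eps^{-d/3}.
\]
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:flow} for the proof.

A single autonomous network serves all initial laws and all $t\le T$. Its Lipschitz constant does not depend on $\eps$, so the constants in the synchronous coupling proof of propagation of chaos~\cite{Sznitman} stay bounded as the accuracy increases.

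\section{Discussion}
For diffusive first-order systems, low effective dimension follows from the dynamics. The number $r$ in \eqref{eq:scales} counts the order parameters that remain relevant at time $t$ and accuracy $\eps$, and each contributes about $\Lambda$ to the logarithm of the network size.

The results have limits. Sharpness refers to $k$ and $\log\cS$ up to constant factors, and we have not tracked how these factors grow as $\sigma\to0$. In particular, the exponent in our polynomial regime is not explicit, and \cite[Theorem~2.7]{LYS} can be better when a few exact order parameters exist. We do not know whether the number of features in Theorem~\ref{thm:flow}(i) is optimal. Unbounded domains, second-order systems with degenerate noise, and statistical guarantees for training are not treated here.

\appendix
\section{Proof of Proposition \ref{prop:tv}}\label{app:tv}
For a signed measure $w$ on $\Omega$ of zero mass, put $\|w\|_*=\sup\{\langle\phi,w\rangle:\Lip\phi\le1\}$. Then $W_1(\mu,\nu)=\|\mu-\nu\|_*$ and $\|w\|_*\le\sqrt d\,\|w\|_1$. We identify absolutely continuous measures with their densities.

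Extend a function $\phi$ on $\Omega$ to a function $\tilde\phi$ on $\R^d$ that is even and $2$-periodic in each variable. This preserves the supremum and the Lipschitz constant. For radial $\kappa\in L^1(\R^d)$, let $T_\kappa\phi=(\kappa*\tilde\phi)|_\Omega$. This operator has the symmetric kernel $\sum_\gamma\kappa(x-\gamma y)$, where $\gamma$ runs over the group generated by reflections in the faces of $\Omega$, and it acts on measures by duality. We have $T_\kappa T_{\kappa'}=T_{\kappa*\kappa'}$ and, for $w$ of zero mass,
\begin{equation}\label{eq:kernel}
\|T_\kappa w\|_*\le\|\kappa\|_1\|w\|_*,\qquad
\|T_\kappa w\|_1\le\|\kappa\|_1\|w\|_1,\qquad
\|T_\kappa w\|_1\le\|\nabla\kappa\|_1\|w\|_* .
\end{equation}
The Neumann heat semigroup is $P_h=T_{G_h}$, where $G_h(x)=(4\pi h)^{-d/2}e^{-|x|^2/4h}$. In particular $\|P_hw\|_1\le Ch^{-1/2}\|w\|_*$, and the kernel of $P_h$ is at most $Ch^{-d/2}$ for $h\le1$.

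\begin{lemma}\label{lem:heat}
For $h>0$, $R\ge1$ and $v$ of zero mass,
\begin{align}
\|P_hv\|_1&\le CRh^{-1/2}\|P_hv\|_*+Ce^{-R^2/2}\|v\|_1,\label{eq:bern}\\
\|P_hv\|_*&\le Ce^{5R^2}\|P_{2h}v\|_*+Ce^{-R^2/2}\|v\|_*.\label{eq:three}
\end{align}
\end{lemma}
\begin{proof}
Let $\chi$ be smooth and radial, equal to $1$ on the unit ball and supported in the ball of radius $2$. With $\zeta=\sqrt h\,\xi$, let $\kappa_1,\kappa_2,\kappa_3$ have the Fourier transforms
\[
\chi(\zeta/R),\qquad \chi(\zeta/R)e^{|\zeta|^2},\qquad(1-\chi(\zeta/R))e^{-|\zeta|^2}.
\]
Then $P_h=T_{\kappa_1}P_h+T_{\kappa_3}=T_{\kappa_2}P_{2h}+T_{\kappa_3}$. By scaling, $\|\nabla\kappa_1\|_1=CRh^{-1/2}$, and $\|\kappa_2\|_1,\|\kappa_3\|_1$ do not depend on $h$. By Cauchy--Schwarz and Plancherel, these two norms are bounded by $C$ times the $H^d$ norms of the symbols in the variable $\zeta$. Hence $\|\kappa_2\|_1\le Ce^{5R^2}$ and $\|\kappa_3\|_1\le Ce^{-R^2/2}$. Now apply \eqref{eq:kernel}.
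\end{proof}

For two solutions $\mu_s=\Phi_s\mu_0$ and $\nu_s=\Phi_s\nu_0$, write
\[
w_s=\mu_s-\nu_s,\qquad F_s=b(\cdot,\mu_s)\mu_s-b(\cdot,\nu_s)\nu_s .
\]
Since $b\in\cB_L$, we have the inequality of measures
\begin{equation}\label{eq:flux}
|F_s|\le L|w_s|+L\|w_s\|_*\,\nu_s .
\end{equation}

\begin{lemma}\label{lem:flow}
For $0<h\le1$,
\begin{align}
\|w_h\|_1&\le Ch^{-1/2}\|w_0\|_*,\label{eq:smooth}\\
\|w_h-P_hw_0\|_*+\sqrt h\,\|w_h-P_hw_0\|_1&\le C\min\{\sqrt h\,\|w_0\|_*,\,h\},\label{eq:pert}\\
W_1(\mu_h,\mu_0)&\le C\sqrt h,\label{eq:move}\\
\langle\phi,\mu_h\rangle&\le C\langle\phi^q,P_h\mu_0\rangle^{1/q}\qquad(\phi\ge0,\ q\in\{4/3,2\}).\label{eq:girs}
\end{align}
\end{lemma}
\begin{proof}
For continuous $\phi$ and $s<h$, the function $P_{h-s}\phi$ is smooth and has zero normal derivative on each face. It\^o's formula gives
\begin{equation}\label{eq:duhamel}
\langle\phi,\mu_h-P_h\mu_0\rangle=\int_0^h\langle b(\cdot,\mu_s)\cdot\nabla P_{h-s}\phi,\mu_s\rangle\,\dd s .
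\end{equation}
Together with $\|P_h\phi-\phi\|_\infty\le\sqrt{2dh}\,\Lip\phi$, this proves \eqref{eq:move}. Subtracting the identities for $\mu$ and $\nu$, and using $\|F_s\|_1\le C\|w_s\|_1$, we get
\begin{equation}\label{eq:volterra}
\|w_h-P_hw_0\|_*\le C\int_0^h\|w_s\|_1\,\dd s,\qquad
\|w_h-P_hw_0\|_1\le C\int_0^h\frac{\|w_s\|_1}{\sqrt{h-s}}\,\dd s .
\end{equation}
Add $\|P_hw_0\|_1\le Ch^{-1/2}\|w_0\|_*$ to the second inequality and substitute the result into itself once. This yields $\|w_h\|_1\le Ch^{-1/2}\|w_0\|_*+C\int_0^h\|w_s\|_1\dd s$, and Gronwall's lemma gives \eqref{eq:smooth}. Inserting $\|w_s\|_1\le\min\{Cs^{-1/2}\|w_0\|_*,2\}$ into \eqref{eq:volterra} gives \eqref{eq:pert}.

By Girsanov's theorem, $X$ is a reflected Brownian motion on $[0,h]$ under an equivalent measure $\mathbb Q$, and $X_h$ has law $P_h\mu_0$ under $\mathbb Q$. As $|b|\le L$, we have $\|\dd\mathbb P/\dd\mathbb Q\|_{L^4(\mathbb Q)}\le C$. H\"older's inequality gives \eqref{eq:girs}.
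\end{proof}

The next lemma is the classical Dirichlet quotient computation~\cite{BT,EFNT}. For sequences, $|\cdot|$ is the $\ell^2$ norm.

\begin{lemma}\label{lem:quotient}
Let $A=\operatorname{diag}(\lambda_j)$ with $\inf_j\lambda_j>0$. Suppose that $z_j'=-\lambda_jz_j+e_j$ on $[s_0,s_1]$, where $|e|$ is bounded and $|A^{1/2}z(s_0)|<\infty$. Then $\int_{s_0}^{s_1}|Az|^2\dd s<\infty$, and $|z|^2$ and $|A^{1/2}z|^2$ are absolutely continuous. If also $|e|\le\beta|A^{1/2}z|$, then $Q=|A^{1/2}z|^2/|z|^2$ satisfies, almost everywhere on $\{z\neq0\}$,
\begin{equation}\label{eq:quotient}
Q'\le\tfrac12\beta^2Q,\qquad \tfrac12(Q-\beta^2)\le-(\log|z|)'\le\tfrac12(3Q+\beta^2).
\end{equation}
\end{lemma}
\begin{proof}
Summing and integrating $(\lambda_jz_j^2)'+\lambda_j^2z_j^2\le e_j^2$ proves the first claim and justifies termwise differentiation. Since $Az-Qz$ is orthogonal to $z$,
\[
\tfrac12|z|^2Q'=\langle Az-Qz,z'\rangle=-|Az-Qz|^2+\langle Az-Qz,e\rangle\le\tfrac14|e|^2 .
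\]
Finally, $(\log|z|)'=-Q+\langle e,z\rangle/|z|^2$, and the last term is at most $\beta\sqrt Q\le(Q+\beta^2)/2$ in absolute value.
\end{proof}

Suppose that $\mu_s$ and $\nu_s$ are bounded in $L^2(\Omega)$ on $[s_0,s_1]$. Then so is $F_s$, by \eqref{eq:flux}. Let $\psi_j$ be the nonconstant orthonormal cosine eigenfunctions of the Neumann Laplacian, with $-\Delta\psi_j=\lambda_j\psi_j$. It\^o's formula and Bessel's inequality give
\begin{equation}\label{eq:modes}
\frac{\dd}{\dd s}\int\psi_jw_s=-\lambda_j\int\psi_jw_s+\int\nabla\psi_j\cdot F_s,\qquad
\sum_j\frac1{\lambda_j}\Bigl(\int\nabla\psi_j\cdot F_s\Bigr)^2\le\|F_s\|_2^2 .
\end{equation}
The first claim of Lemma~\ref{lem:quotient}, with $z_j=\lambda_j^{-1/2}\int\psi_jw_s$, shows that $w\in L^2(s_0,s_1;H^1(\Omega))$. Finite cosine sums are dense in $H^1(\Omega)$, so
\begin{equation}\label{eq:weak}
\int\psi\,(w_s-w_{s_0})=\int_{s_0}^s\!\int\nabla\psi\cdot(F_u-\nabla w_u)\,\dd x\,\dd u
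\qquad(\psi\in H^1(\Omega),\ s\in[s_0,s_1]).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:tv}]
Write $\mu=\mu_t$ and $\nu=\nu_t$, so that $D=\|w_t\|_*$. If $D>t$, then \eqref{eq:pert} gives $\|P_tw_0\|_*\le CD$ and $\|w_t-P_tw_0\|_1\le C\sqrt t\le CD/\sqrt t$. The claim then follows from \eqref{eq:bern} with $R^2=2\log(2+\sqrt t/D)$ and $\|w_0\|_1\le2$.

Assume from now on that $D\le t$, and set
\[
\Lambda_D=9+\log D^{-1},\qquad K=\sqrt{\Lambda_D/t}\ge3,\qquad h_0=\frac{\log K}{2K^2},\qquad N(h)=\frac{\|w_{t-h}\|_*}{D}.
\]
Since $\sqrt t/D\ge D^{-1/2}$, we have $\Lambda_D\le C\log(2+\sqrt t/D)$. It therefore suffices to prove $\|w_t\|_1\le CKD$. Note that $\log t^{-1}\le\Lambda_D$. Hence $\log K\le\Lambda_D$ and $h_0\le\min\{t/2,1/K\}$.

\emph{Step 1: a polynomial bound on $N(h_0)$.}
For small $t$ the density $\nu_s$ in \eqref{eq:flux} can be large in $L^2$, so we use a weight adapted to it. Let $\kappa$ be the probability density on $\R^d$ proportional to $e^{-|x|/\sqrt t}$, and put
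\[
m=\tfrac12(1+T_\kappa\nu_0),\qquad \|g\|_m^2=\int_\Omega\frac{|g|^2}{m}\,\dd x .
\]
Then $m$ is a Lipschitz probability density with $\frac12\le m\le Ct^{-d/2}$ and $|\nabla\log m|\le t^{-1/2}$.

Let $s\in[t/4,t]$. By \eqref{eq:girs} with $q=2$, we have $\|\mu_s\|_2+\|\nu_s\|_2\le Ct^{-d/4}$. Also $G_s\le C\kappa$, so \eqref{eq:girs} gives $\langle\phi,\nu_s\rangle\le C(\int\phi^2m)^{1/2}$, that is, $\|\nu_s\|_m\le C$. As $\|w_s\|_1\le\|w_s\|_m$, it follows from \eqref{eq:flux} that $\|F_s\|_m\le C\|w_s\|_m$.

The form $\int|\nabla\psi|^2m$ on $H^1(\Omega)$ has discrete spectrum in $L^2(m\,\dd x)$. In this step, let $\psi_j$ be its nonconstant orthonormal eigenfunctions and $\lambda_j>0$ the eigenvalues. Set $z_j(s)=\lambda_j^{-1/2}\int\psi_jw_s$ and $A=\operatorname{diag}(\lambda_j)$. By Parseval's identity,
\begin{equation}\label{eq:dual}
|A^{1/2}z(s)|=\|w_s\|_m,\qquad
|z(s)|=\sup\Bigl\{\int\psi w_s:\int|\nabla\psi|^2m\le1\Bigr\}\ge\|w_s\|_* .
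\end{equation}
Insert $\nabla w=m\nabla(w/m)+w\nabla\log m$ into \eqref{eq:weak}. This gives $z'=-Az+e$ with
\[
e_j=\lambda_j^{-1/2}\int\nabla\psi_j\cdot(F_s-w_s\nabla\log m),\qquad
|e|\le\|F_s-w_s\nabla\log m\|_m\le Ct^{-1/2}|A^{1/2}z|,
\]
by Bessel's inequality. Moreover $z(s)\ne0$, since $w_s=0$ would force $w_t=0$. Thus \eqref{eq:quotient} holds on $[t/4,t]$ with $\beta^2=C/t$.

By \eqref{eq:dual}, $m\ge\frac12$ and Poincar\'e's inequality, $|z(t/4)|\le Ct^{-d/4}$ and $|z(t)|\ge D$. Hence
\[
\int_{t/4}^tQ\,\dd s\le2\log\frac{|z(t/4)|}{|z(t)|}+C\le C\Lambda_D .
\]
Also $Q(s)\le CQ(s')$ for $t/4\le s'\le s\le t$. Averaging over $s'\in[t/4,t/2]$ gives $Q\le CK^2$ on $[t/2,t]$. Using \eqref{eq:quotient} again, and $m\le Ct^{-d/2}\le CK^d$, we obtain
\begin{equation}\label{eq:back}
\|w_{t-h_0}\|_*\le e^{CK^2h_0}|z(t)|\le K^C|z(t)|,\qquad \|w_t\|_2\le CK^{1+d/2}|z(t)| .
\end{equation}
If $\|\nabla\psi\|_2\le1$ and $0<\eta\le1$, then $\|\psi-P_\eta\psi\|_2\le\sqrt\eta$ and $|\nabla P_\eta\psi|\le(P_\eta|\nabla\psi|^2)^{1/2}\le C\eta^{-d/4}$. So \eqref{eq:dual} gives
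\[
|z(t)|\le C\sqrt\eta\,\|w_t\|_2+C\eta^{-d/4}D .
\]
With $\sqrt\eta=cK^{-1-d/2}$ and $c$ small, the first term is at most $|z(t)|/2$. Therefore $|z(t)|\le K^CD$, and \eqref{eq:back} yields $N(h_0)\le K^{C_1}$ for some $C_1=C_1(d,L)$.

\emph{Step 2: reducing the power.}
Let $0<2h\le h_0$ and $v=w_{t-2h}$. By \eqref{eq:pert}, both $\|w_{t-h}-P_hv\|_*$ and $\|w_t-P_{2h}v\|_*$ are at most $CK^{-1/2}\|v\|_*$. Apply \eqref{eq:three} with $R^2=1+\frac1{20}\log K$ and divide by $D$:
\[
N(h)\le CK^{1/4}\bigl(1+K^{-1/2}N(2h)\bigr)+CK^{-1/40}N(2h)\le CK^{1/4}+CK^{-1/40}N(2h).
\]
Iterate this $J=\lceil40C_1\rceil$ times, starting from $h_0$. Since $J$ depends only on $d$ and $L$, the time $h=2^{-J}h_0$ satisfies
\[
N(h)\le CK^{1/4},\qquad cK^{-2}\log K\le h\le K^{-1}.
\]

\emph{Step 3: conclusion.}
For this $h$, let $v=w_{t-h}$, so that $\|v\|_*\le CK^{1/4}D$. By \eqref{eq:pert},
\[
\|P_hv\|_*\le D+CK^{-1/4}D\le CD,\qquad\|w_t-P_hv\|_1\le CK^{1/4}D .
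\]
Apply \eqref{eq:bern} to $P_{h/2}v$, with time $h/2$ and $R^2=2\log K$. Since $h^{-1/2}\le Rh^{-1/2}\le CK$,
\[
\|P_hv\|_1\le CRh^{-1/2}D+CK^{-1}h^{-1/2}\|v\|_*\le CKD .
\]
Hence $\|w_t\|_1\le CKD$.
\end{proof}

\section{Proof of Proposition \ref{prop:entropy}}\label{app:entropy}
\begin{proof}
We begin with a multiscale count in the tradition of~\cite{KT}. We claim that for $0<\eta\le1$ the set $\mathfrak B=\{w:w(\Omega)=0,\ \|w\|_1\le1\}$ splits into at most $\exp(C\eta^{-d})$ sets of $\|\cdot\|_*$-diameter at most $\eta$.

Let $\mathcal D_j$ be the partition of $\Omega$ into $2^{jd}$ dyadic cubes. Replace a $1$-Lipschitz function by its values at the cube centers, and telescope over the levels. For $w$ of zero mass this gives
\[
\|w\|_*\le\sqrt d\,\Bigl(2^{-J}\|w\|_1+\sum_{j=1}^J2^{-j}\sum_{E\in\mathcal D_j}|w(E)|\Bigr).
\]
For $w\in\mathfrak B$, the vector $(w(E))_{E\in\mathcal D_j}$ lies in the unit $\ell^1$ ball of dimension $2^{jd}$. This ball is covered by $(3\cdot4^{J-j})^{2^{jd}}$ balls of radius $4^{j-J}$. Two elements of $\mathfrak B$ assigned to the same ball at every level $j\le J$ are within $6\sqrt d\,2^{-J}$ of each other. The logarithm of the number of classes is at most $\sum_{j\le J}2^{jd}\log(3\cdot4^{J-j})\le C2^{Jd}$, which proves the claim.

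By the claim, $\cP$ splits into at most $\exp(C\eta^{-d})$ sets of diameter at most $\eta:=\min\{1,\sqrt\tau\}$. If $t\le\eps^2$, then $\eta=\eps$ and we are done.

Otherwise $\tau=t$. Let $n=\lceil2\Lambda\rceil$ and $h=\min\{1,t/n\}$. If $V\subset\cP$ has diameter at most $D$, then by \eqref{eq:smooth} the set $\Phi_hV$ lies in a translate of $Ch^{-1/2}D\,\mathfrak B$. It therefore splits into at most $\exp(Ch^{-d/2})$ subsets of diameter at most $D/2$. After $n$ such steps, $U_{nh}\supset U_t$ is covered by sets of diameter at most $2^{-n}\eta\le e^{-\Lambda}\eta\le\eps$. The logarithm of their number is at most
\[
C\eta^{-d}+Cn(1+n/t)^{d/2}\le C\Lambda r.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The maximum or minimum of $M\ge2$ numbers is computed exactly by a ReLU network with $O(M)$ units, depth $O(\log M)$ and bounded weights. We build both networks from these operations.

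For the embedding, take the standard triangulation of the grid $\{0,1/n,\dots,1\}^d$. As in~\cite{Yarotsky}, the piecewise linear nodal function at a grid point $v$ is
\[
\omega_v(x)=\operatorname{ReLU}\Bigl(1-\max_{0\le i\le d}y_i+\min_{0\le i\le d}y_i\Bigr),\qquad y_0=0,\quad y_i=n(x_i-v_i).
\]
These functions form a partition of unity on $\Omega$. The vector $\omega=(\omega_v)_v$ is a ReLU network of bounded depth, with $O(n^d)$ units and weights $O(n)$.

For $1$-Lipschitz $\phi$, the interpolant $I\phi=\sum_v\phi(v)\omega_v$ satisfies $\|\phi-I\phi\|_\infty\le\sqrt d/n$. It also satisfies $\Lip(I\phi)\le\sqrt d$, because each partial derivative is a difference quotient of $\phi$ along a grid edge. Given $\mu,\nu\in\cP$, choose a $1$-Lipschitz $\phi_{\mu\nu}$ with $\phi_{\mu\nu}(0)=0$ and $\langle\phi_{\mu\nu},\mu-\nu\rangle=W_1(\mu,\nu)$. Then
\begin{equation}\label{eq:interp}
\langle I\phi_{\mu\nu},\mu-\nu\rangle\ge W_1(\mu,\nu)-\frac{\sqrt d}{n}\|\mu-\nu\|_1 .
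\end{equation}

The interaction network is McShane's extension formula~\cite{McShane}, written for a seminorm that the features can compute.

\begin{lemma}\label{lem:decoder}
Let $g:\Omega\to\R^k$ be continuous, let $\cA\subset\R^k$ and $Z\subset\cP$ be finite and nonempty, and let $0<\eta\le1$. Put $p(w)=\max_{a\in\cA}|a\cdot\langle g,w\rangle|$, and assume that
\[
W_1(\alpha,\alpha')\le p(\alpha-\alpha')+\eta\qquad(\alpha,\alpha'\in Z).
\]
Let $Y$ be an $\eta$-net of $\Omega$ in the norm $|\cdot|_1$, with $|Y|\le C\eta^{-d}$. Then
\[
f_\theta(x,\mu):=\min_{(y,\alpha)\in Y\times Z}\bigl\{f(y,\alpha)+|x-y|_1+p(\mu-\alpha)\bigr\}
\]
satisfies $|f-f_\theta|(x,\mu)\le W_1(\mu,\alpha)+p(\mu-\alpha)+2\eta$ for all $x\in\Omega$, $\mu\in\cP$ and $\alpha\in Z$. As a function of $(x,\langle g,\mu\rangle)$, it is a ReLU network with at most $(2k|Y||Z||\cA|)^C$ units and depth at most $C\log(2|Y||Z||\cA|)$.
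\end{lemma}
\begin{proof}
At $(x,\alpha)$, the term indexed by $(y,\alpha')$ is at least
\[
f(y,\alpha')+|x-y|+W_1(\alpha,\alpha')-\eta\ge f(x,\alpha)-\eta .
\]
The term with $\alpha'=\alpha$ and $y$ nearest to $x$ is at most $f(x,\alpha)+2\eta$. Moving from $\alpha$ to $\mu$ changes $f$ by at most $W_1(\mu,\alpha)$ and $f_\theta$ by at most $p(\mu-\alpha)$. The network bounds can be read from the formula.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $Z\subset\cP$ be finite and nonempty, $K\ge1$ and $0<\eta\le1$. Suppose that $\|\alpha-\alpha'\|_1\le KW_1(\alpha,\alpha')$ for all $\alpha,\alpha'\in Z$. Then there is a $2\sqrt d$-Lipschitz MVNN with embedding $\omega$, $n=\lceil2\sqrt dK\rceil$, size at most $(2K|Z|/\eta)^C$ and depth at most $C\log(2|Z|/\eta)$, such that
\[
|f-f_\theta|(x,\mu)\le(1+2\sqrt d)\dist(\mu,Z)+2\eta\qquad(x\in\Omega,\ \mu\in\cP).
\]
\end{lemma}
\begin{proof}
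Take $g=\omega$, and let $\cA$ consist of the vectors $(2\phi_{\alpha\alpha'}(v))_v$ for $\alpha,\alpha'\in Z$. Then $p(w)=2\max_{\alpha,\alpha'}|\langle I\phi_{\alpha\alpha'},w\rangle|\le2\sqrt d\,\|w\|_*$ for $w$ of zero mass. By \eqref{eq:interp}, $p(\alpha-\alpha')\ge W_1(\alpha,\alpha')$. Lemma~\ref{lem:decoder} now applies, and all weights are $O(n)$. Each term of the minimum is $2\sqrt d$-Lipschitz, hence so is $f_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to reach error $C\eps$, and then to rescale $\eps$.

\emph{The case $t\le1$.} Let $Z$ be a maximal subset of $U_t$ with pairwise distances greater than $\eps$. It is an $\eps$-net of $U_t$, and $\log|Z|\le C\Lambda r$ by Proposition~\ref{prop:entropy}. The hypothesis of Lemma~\ref{lem:stable} holds with $K=C\sqrt{\Lambda/\tau}$. For $t\ge\eps^2$ this is Proposition~\ref{prop:tv}, and for $t<\eps^2$ it follows from $\|\alpha-\alpha'\|_1\le2$. Apply the lemma with $\eta=\eps$. Then $k=(n+1)^d\le Cr$, and the size and depth bounds follow from \eqref{eq:logs}.

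\emph{The case $t>1$.} We project a fine partition of unity at random, in the spirit of~\cite{Mane,HK}. Let $n=\lceil4\sqrt d/\eps\rceil$ and $u(w)=\langle\omega,w\rangle$. If $W_1(\mu,\nu)>\eps$, the right side of \eqref{eq:interp} is at least $\eps/2$. Since $|\phi_{\mu\nu}|\le\sqrt d$ and $\Lip\omega_v\le2n$, there is $q=q(d)$ such that, for all $\mu,\nu\in\cP$,
\[
|u(\mu-\nu)|_1\le\eps^{-q}W_1(\mu,\nu),\qquad
W_1(\mu,\nu)>\eps\ \Longrightarrow\ |u(\mu-\nu)|_\infty\ge\eps^q .
\]
By Proposition~\ref{prop:entropy}, $U_t$ has an $\eps^{2q+2}$-net $Z$ with $\log|Z|\le Cr\log\eps^{-1}$.

Let $\Pi$ be a $k\times(n+1)^d$ matrix with independent entries uniform on $[-1,1]$. If $|u|_\infty\ge\eps^q$, the coordinates of $\Pi u$ are independent with densities at most $\eps^{-q}/2$. Thus $\mathbb P(|\Pi u|_\infty\le\eps^{q+1})\le\eps^k$. Choose $k\le Cr$ with $|Z|^2\eps^k<1$. By the union bound, some $\Pi$ satisfies $|\Pi u(\alpha-\alpha')|_\infty>\eps^{q+1}$ for all $\alpha,\alpha'\in Z$ with $W_1(\alpha,\alpha')>\eps$.

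Put $g=\Pi\omega$ and $p(w)=\sqrt d\,\eps^{-q-1}|\langle g,w\rangle|_\infty$. As $W_1\le\sqrt d$, the hypothesis of Lemma~\ref{lem:decoder} holds with $\eta=\eps$. If $\mu\in U_t$ and $\alpha\in Z$ is nearest to $\mu$, then $p(\mu-\alpha)\le\sqrt d\,\eps^{-2q-1}W_1(\mu,\alpha)\le\sqrt d\,\eps$. The error is therefore at most $(3+\sqrt d)\eps$. All weights are at most $\eps^{-C}$, so both $\log\cS$ and the depth are at most $C(\log|Z|+\log\eps^{-1})\le C\Lambda r$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The size bound compares a count of networks with a packing of $U_t$.

\begin{lemma}\label{lem:count}
Let $0<\eta\le1/2$. A family of MVNNs of size at most $\cS$, with pairwise uniform distances on $\Omega\times\cP$ greater than $\eta$, has at most $\exp\bigl(C\cS^2(\cS^2+\log\eta^{-1})\bigr)$ members.
\end{lemma}
\begin{proof}
There are at most $4^{\cS}$ choices of layer widths, each with at most $2\cS^2$ parameters and $\cS$ layers. In each layer the absolute row sums, bias included, are at most $(\cS+1)2^{\cS}\le4^{\cS}$. Both ReLU and integration against $\mu$ are nonexpansive in the uniform norm. By induction over the layers, changing every parameter by at most $\gamma$ within $[-2^{\cS},2^{\cS}]$ changes the output by at most $e^{C\cS^2}\gamma$. Divide the parameter cube into subcubes of side at most $\eta e^{-C\cS^2}$. Each contains at most one member of the family.
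\end{proof}

Fix a nonzero $\vartheta\in C_c^\infty((0,1)^d)$ with $\int\vartheta=0$ and $|\vartheta|\le\frac12$. For $n\ge1$, $M=n^d$ and $a\in[-1,1]^M$, define the probability density
\begin{equation}\label{eq:bumps}
\rho_a(x)=1+\sum_{i\in\{0,\dots,n-1\}^d}a_i\,\vartheta(nx-i)\in[\tfrac12,\tfrac32].
\end{equation}
Then $\|\rho_a-\rho_{a'}\|_2=\|\vartheta\|_2|a-a'|/\sqrt M$ and $\|\nabla(\rho_a-\rho_{a'})\|_2\le Cn\|\rho_a-\rho_{a'}\|_2$. A Euclidean ball of radius $\gamma\sqrt M$ in $\R^M$ has volume at most $(5\gamma)^M$. Consequently,
\begin{equation}\label{eq:pack}
[-1,1]^M\text{ contains at least }\Bigl(\frac2{5\gamma}\Bigr)^M\text{ points at mutual distances at least }\gamma\sqrt M .
\end{equation}

\begin{lemma}\label{lem:survive}
Let $t>0$, and assume that $t\le1$ or $b=0$. There is $C_2=C_2(d,L)$ such that
\[
W_1(\Phi_t\rho_a,\Phi_t\rho_{a'})\ge c\min\{1,\sqrt t\}\,e^{-C_2n^2t}\Bigl(\frac{|a-a'|}{\sqrt M}\Bigr)^6 .
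\]
\end{lemma}
\begin{proof}
Take $\mu_0=\rho_a$ and $\nu_0=\rho_{a'}$ with $a\ne a'$. On $[0,t]$ we have $\|\mu_s\|_4+\|\nu_s\|_4\le C$, by \eqref{eq:girs} with $q=4/3$, or by the maximum principle if $b=0$. Hence \eqref{eq:flux} gives $\|F_s\|_2\le\beta\|w_s\|_2$ with $\beta^2t\le C$; for $b=0$ we take $\beta=0$.

With the cosine basis of \eqref{eq:modes}, set
\[
A=\operatorname{diag}(n^2+\lambda_j),\qquad z_j(s)=\frac{e^{-n^2s}}{\sqrt{n^2+\lambda_j}}\int\psi_jw_s .
\]
Then $|A^{1/2}z(s)|=e^{-n^2s}\|w_s\|_2$, and \eqref{eq:modes} shows that Lemma~\ref{lem:quotient} applies with this $\beta$. By Cauchy--Schwarz,
\[
Q(0)\le\frac{|Az(0)|^2}{|A^{1/2}z(0)|^2}=n^2+\frac{\|\nabla w_0\|_2^2}{\|w_0\|_2^2}\le Cn^2 .
\]
As long as $z\neq0$, \eqref{eq:quotient} gives $Q\le Cn^2$ and $|z(s)|\ge ce^{-Cn^2s}|z(0)|$. By continuity, $z$ does not vanish on $[0,t]$. Since $|z(0)|=Q(0)^{-1/2}\|w_0\|_2$,
\[
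\|w_t\|_2\ge n|z(t)|\ge ce^{-Cn^2t}\|w_0\|_2 .
\]
H\"older's inequality $\|w_t\|_2\le\|w_t\|_1^{1/3}\|w_t\|_4^{2/3}$ gives $\|w_t\|_1\ge c\|w_t\|_2^3$. Finally, let $y=\|w_t\|_*/\min\{1,\sqrt t\}$. Proposition~\ref{prop:tv}, used at time $\min\{1,t\}$, gives
\[
\|w_t\|_1\le\min\{2,\,Cy\log^{1/2}(2+1/y)\}\le C\sqrt y .
\]
So $y\ge c\|w_t\|_2^6$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $R_0=R_0(d,L)$ be large and $\eps_0\le1/R_0$. If $t<R_0^2\eps^2$, replace $t$ by $R_0^2\eps^2\le1$. This shrinks $U_t$ and changes $\Lambda$ and $r$ by bounded factors. We may thus assume that $\tau=t$ and $R:=\min\{1,\sqrt t\}/\eps\ge R_0$, so that $e^\Lambda=2+R$. Put
\[
n=\Bigl\lfloor\sqrt{\Lambda/(4C_2t)}\Bigr\rfloor,\qquad M=n^d,\qquad\gamma=e^{-\Lambda/24}.
\]
Then $1+M\ge cr$. If $n\ge1$ and $|a-a'|\ge\gamma\sqrt M$, Lemma~\ref{lem:survive} gives, for $R_0$ large,
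\begin{equation}\label{eq:sep}
W_1(\Phi_t\rho_a,\Phi_t\rho_{a'})\ge\frac{c\,\eps R}{\sqrt{2+R}}\ge4\eps .
\end{equation}

(i) By \eqref{eq:pack} and \eqref{eq:sep}, $U_t$ contains a $4\eps$-separated set $Z$ with $\log|Z|\ge\Lambda M/48$, provided $R_0$ is large. If $n=0$, take a single point. Let $Y\subset\Omega$ be $4\eps$-separated with $|Y|\ge1/(4\eps)$.

Each map $Y\times Z\to\{-2\eps,2\eps\}$ is $1$-Lipschitz, so it extends to a $1$-Lipschitz $f:\Omega\times\cP\to[-1,1]$. Networks that approximate two different such functions within $\eps$ on $\Omega\times U_t$ are at least $2\eps$ apart. If all $2^{|Y||Z|}$ functions have approximants of size at most $\cS$, Lemma~\ref{lem:count} gives $|Y||Z|\le C\cS^4\log\eps^{-1}$. For small $\eps$ this implies $\cS^4\ge\eps^{-1/2}|Z|$. By \eqref{eq:logs}, $\log\cS\ge c\Lambda(1+M)\ge c\Lambda r$.

(ii) Here $\Phi_t=P_t$, which fixes the uniform density $\rho_0=1$. Let $f(x,\mu)=\min\{1,W_1(\mu,\rho_0)\}$. If $n=0$, then $r\le C$, and the claim follows from $k\ge1$. Otherwise suppose that $k\le M/2$. The polytope
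\[
\{a\in[-1,1]^M:\langle\emb,P_t(\rho_a-\rho_0)\rangle=0\}
\]
contains $0$ and is cut out of the cube by $k$ linear equations. Any vertex $a$ has at least $M-k$ coordinates equal to $\pm1$, so $|a|\ge\sqrt{M/2}\ge\gamma\sqrt M$. The network takes the same value at $P_t\rho_a$ and at $\rho_0$, whereas the values of $f$ differ by at least $4\eps$, by \eqref{eq:sep}. This contradicts the error bound. Hence $k>M/2\ge cr$.
\end{proof}

\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}
\begin{proof}
Let $X,X'$ solve \eqref{eq:sde} with Lipschitz drifts $b,b'$, the same initial value and the same noise. The Lipschitz property of the Skorokhod map gives
\[
\sup_{s\le t}|X_s-X_s'|\le C\int_0^t|b(X_s,\mu_s)-b'(X_s',\mu_s')|\,\dd s .
\]
Since $W_1(\mu_s,\mu_s')\le\mathbb E|X_s-X_s'|$, Gronwall's lemma yields
\begin{equation}\label{eq:stab}
\mathbb E\sup_{s\le t}|X_s-X'_s|\le Ce^{C\Lip(b')t}\int_0^t\sup_x|b(x,\mu_s)-b'(x,\mu_s)|\,\dd s,
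\end{equation}
where $C$ depends only on $d$.

(i) Let $\delta=2^{-J}$ with $J\ge1$, and set $t_j=4^j\delta^2$ and $\eps_j=8^{-j}\delta$ for $0\le j\le J$. The quantities \eqref{eq:scales} for the pair $(t_j,\eps_j)$ satisfy
\begin{equation}\label{eq:multi}
\Lambda_j=\log(2+16^j),\qquad \Lambda_j/t_j\le C\delta^{-2},\qquad \Lambda_jr_j\le C(j+1)^{1+d/2}2^{-jd}\delta^{-d}\le C\delta^{-d}.
\end{equation}
Build a set $Z$ in stages $j=J,J-1,\dots,0$. At stage $j$, keep adding points of $U_{t_j}$ whose distance from all points already chosen exceeds $\eps_j$, until none is left. Then every point of $U_{t_j}$ is within $\eps_j$ of $Z$. Proposition~\ref{prop:entropy} and \eqref{eq:multi} give $\log|Z|\le C\delta^{-d}$.

Take two points of $Z$, and let $j$ be the stage at which the later one was added. The sets $U_t$ are nested, so both points lie in $U_{t_j}$, and their distance exceeds $\eps_j$. By Proposition~\ref{prop:tv} and \eqref{eq:multi}, the hypothesis of Lemma~\ref{lem:stable} holds with $K=C/\delta$.

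Apply that lemma to each component of $b/L$, with $\eta=\eps_J=\delta^4$ and a common embedding. After multiplying by $L$ we obtain a $2dL$-Lipschitz MVNN $b_\theta$ with $k+\log\cS\le C\delta^{-d}$ and
\[
|b-b_\theta|\le C\eps_j\quad\text{on }\Omega\times U_{t_j},\qquad 0\le j\le J.
\]
By \eqref{eq:move}, every measure is within $C\delta$ of $U_{t_0}$, so also $|b-b_\theta|\le C\delta$ on $\Omega\times\cP$. For every initial law it follows that
\[
\int_0^T\sup_x|b-b_\theta|(x,\mu_s)\,\dd s\le C\Bigl(\delta t_0+\sum_{j<J}\eps_jt_{j+1}+T\eps_J\Bigr)\le C\delta^3,
\]
because $\eps_jt_{j+1}=4\cdot2^{-j}\delta^3$. Now use \eqref{eq:stab}, and choose $\delta$ comparable to $\eps^{1/3}$ with a small constant.

(ii) By \eqref{eq:pack} with $\gamma=1/5$, there is a set $Z$ of at least $2^{n^d}$ densities \eqref{eq:bumps} at mutual $L^2$ distances at least $c$. The difference of two of them is $Cn$-Lipschitz. Testing it against itself shows that $Z$ is $2\delta$-separated in $W_1$, where $\delta=c_1/n$ for a constant $0<c_1\le1/25$. For $\zeta\in\{-1,1\}^Z$, let
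\[
b^\zeta(x,\mu)=L\sum_{\alpha\in Z}\zeta_\alpha\bigl(\delta-W_1(\mu,\alpha)\bigr)_+\,(1,0,\dots,0).
\]
By the separation of $Z$, at most one term is nonzero and $b^\zeta\in\cB_L$.

Run \eqref{eq:sde} with drift $b^\zeta$ from $\alpha\in Z$. By \eqref{eq:move}, $W_1(\mu_s,\alpha)\le\delta/2$ for $s\le t_*:=c_2\delta^2$, where $0<c_2\le\min\{1,T\}$ is small. On this interval, $\zeta_\alpha b_1^\zeta(\cdot,\mu_s)\ge L\delta/2$. Since $\alpha\ge\frac12$, also $\langle\sin\pi x_1,\mu_s\rangle\ge1/\pi-\pi\delta/2\ge1/4$. Formula \eqref{eq:duhamel} with $\phi=-\cos\pi x_1$ gives
\[
\zeta_\alpha\langle\phi,\mu_{t_*}-P_{t_*}\alpha\rangle
=\pi\int_0^{t_*}e^{-\pi^2(t_*-s)}\,\zeta_\alpha b^\zeta_1(\cdot,\mu_s)\,\langle\sin\pi x_1,\mu_s\rangle\,\dd s\ge c\delta^3 .
\]
Hence, if $\zeta_\alpha\ne\zeta'_\alpha$, the flows of $b^\zeta$ and $b^{\zeta'}$ started from $\alpha$ are at least $c_3\delta^3$ apart at time $t_*$. Choose the largest $n$ with $c_3\delta^3\ge3\eps$. For small $\eps$ we have $n\ge c\eps^{-1/3}$.

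Suppose that every $b^\zeta$ has an approximant as in (ii) with $\cS+\Lip(b_\theta)\le\cS_*$. For $\zeta\ne\zeta'$, the two approximating flows are at least $\eps$ apart at time $t_*$ for some initial law. By \eqref{eq:stab}, the two networks are at uniform distance at least $c\eps e^{-C\cS_*}$. There are $2^{|Z|}$ sign patterns, so Lemma~\ref{lem:count} gives
\[
2^{n^d}\le|Z|\le C\cS_*^2\bigl(\cS_*^2+\log\eps^{-1}\bigr).
\]
For $\eps\le\eps_0$ this forces $\log\cS_*\ge c\eps^{-d/3}$.
\end{proof}
\end{document}
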